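# A Control Reduced Multilevel Method with Polylogarithmic Step Complexity for an Elliptic Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the linear-quadratic elliptic control problem with distributed, box constrained control on a convex polyhedron in at most three dimensions. The step size guaranteed for the control reduced interior point method shrinks like $\sqrt\alpha$ with the regularization parameter $\alpha$. We construct a control reduced multilevel method in function space that converges globally at the rate $1-c/\log^{d+6}(2/\alpha)$, for every desired state and without any non-degeneracy condition. One step consists of one linear optimality system and polylogarithmically many sweeps of local integrals and local arithmetic, all assumed exact. The case $\alpha=0$ is solved to accuracy $\varepsilon$ in the state with a number of steps polylogarithmic in $1/\varepsilon$. For linear finite elements with lumped mass on quasi-uniform meshes we obtain polylogarithmic parallel time with one processor per node, for either control or state bounds. The logarithmic exponents are large, and the results are of a theoretical nature.

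**AMS MSC:** 49M29, 65K15, 65N55, 65Y20

**Keywords:** optimal control, control reduction, multilevel methods, complexity in function space

## 1 Introduction

The final phase of Newton type methods for control constrained elliptic problems is well understood. Semismooth Newton methods converge superlinearly in function space [8], there is a mesh independence theory for them [9], and they can be globalized [17]. Much less is known about the length of the preceding global phase, in particular for a small regularization parameter $\alpha$.

Following Hinze [10], Weiser, Gänzler, and Schiela [18] removed the control pointwise from the barrier optimality system. Schiela and Weiser [15] proved that the resulting pathfollowing method converges linearly for all data, and almost quadratically under a non-degeneracy condition. In the global phase their theory reduces the barrier parameter by a factor $1-O(\sqrt\alpha)$ per step [15, Remark 4.5]. Accelerated gradient methods [13] have the same dependence on $\alpha$. The unconditional step bounds that we know from the literature all grow like a power of $1/\alpha$, of the inverse accuracy, or of the number of unknowns.

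Without the control, the problem is a variational inequality of fourth order, which suggests multilevel methods. For second order problems their global convergence rests on sign preserving decompositions of the error, as in Tai [16] and Badea, Tai, and Wang [1]. For fourth order, Park [14] obtained a two-level estimate whose constant grows polynomially with the ratio of the mesh sizes.

Trees offer a different route. Chen, Peng, and Wang [3] solve obstacle problems for graph Laplacians by proximal steps with tree-like preconditioners. Dong, Lee, and Ye [4] solve convex programs of small treewidth with nearly linear work. Their algorithm still takes about $\sqrt n$ consecutive interior point steps for $n$ variables.

Here we show that, for the model problem of [15], a power of $\log(1/\alpha)$ suffices in place of a power of $1/\alpha$ (Theorem 4.5). We assume $d\le3$, a convex polyhedral domain, and a Lipschitz diffusion coefficient. Nothing is assumed about the solution. The bound counts all consecutive stages of the computation, so no subproblem is left to an unspecified solver. In particular, it yields polylogarithmic parallel time for a lumped finite element discretization (Theorem 5.1).

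The main difficulty is an error that changes sign across a rough surface. Smooth coarse corrections cannot follow its sign. We therefore admit corrections, called *hinges*, in which one partial derivative is constant and everything else is free. Every error has a stable sign preserving decomposition into hinges and elementary corrections (Theorem 3.3). Finding a good hinge is a problem of the original type with one derivative fewer (Lemma 3.4), so the recursion has depth $d$, however many levels there are.

Several ingredients are borrowed: the outer proximal step on a tree follows the idea of [3], local polynomials are glued as in [12], and sign preserving decompositions are turned into rates as in [1, 16]. Induction over spaces of polynomials is familiar from smooth selection [5].

Our method computes the solution, or any point of the central path, directly. We make no claim that Newton pathfollowing itself needs only polylogarithmically many steps.

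## 2 Basic ideas

Let $\Omega\subset Q_0:=[0,1]^d$, $1\le d\le3$, be a convex polyhedral domain. For $y_d\in L_2(\Omega)$ and $0<\alpha\le1$ we study

$$\min_{y\in H_0^1,\,u\in L_2}\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\quad\text{subject to}\quad Ly=u,\quad |u|\le1. \tag{1}$$

Here $Ly=-\operatorname{div}(a\nabla y)+by$, the matrix $a$ is symmetric, Lipschitz, and uniformly positive definite, and $0\le b\in L_\infty$. Then $L:H^2\cap H_0^1\to L_2$ is an isomorphism [7]. Standard trace, extension, and approximation estimates are taken from [2].

The constants $c,C>0$ depend only on $d$ and the number $c_0$ in Assumption 2.1 below. For problem (1) this means that they depend only on $\Omega$ and $L$.

### 2.1 Elimination of the control

For $\mu\ge0$ let $U_\alpha(\lambda;\mu)$ maximize $\lambda u-\frac\alpha2u^2+\mu\ln(1-u^2)$ over $|u|\le1$. For $\mu=0$ the logarithm is omitted, so that $U_\alpha(\lambda;0)=\operatorname{Proj}_{[-1,1]}(\lambda/\alpha)$. The control reduced system of [15] is

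$$y+L\lambda=y_d,\qquad Ly=u=U_\alpha(\lambda;\mu). \tag{2}$$

Its solution $y(\mu),u(\mu),\lambda(\mu)$ is the central path for $\mu>0$ and solves (1) for $\mu=0$.

We use the multiplier $z=\lambda-\alpha u$ as the unknown. Given $z\in L_2$, define $y,\lambda\in H_0^1$ and $u$ by the linear system

$$y+L\lambda=y_d,\qquad Ly=u=\alpha^{-1}(\lambda-z). \tag{3}$$

It has the form of the Newton systems in [15], with the constant weight $1/\alpha$. With $A=(\alpha+L^{-2})^{-1}$ we have $u=A(L^{-1}y_d-z)=-\nabla q(z)$, where

$$q(z)=\tfrac12\langle A(z-L^{-1}y_d),z-L^{-1}y_d\rangle .$$

Put $g(\zeta)=\sup_{|u|\le1}\{u\zeta+\mu\ln(1-u^2)\}$. Then (2) holds if and only if $u\in\partial g(z)$ almost everywhere, that is, if and only if $z$ minimizes $q(z)+\int_\Omega g(z)\,dx$.

To cover finite elements as well, we work in the following framework. Let $\nu$ be a finite Borel measure on $Q_0$, let $X\subset Q_0$ be a Borel set, and let $Z=\{z\in L_2(\nu):z=0\text{ outside }X\}$. We minimize

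$$E(z)=q(z)+\int g(x,z(x))\,d\nu,\qquad z\in Z. \tag{4}$$

Here $q$ is a continuous, coercive quadratic functional with quadratic part $\frac12\|z\|_A^2$. The function $g\ge0$ is a convex normal integrand, and outside $X$ we let $g(x,\cdot)$ be the indicator function of $\{0\}$. We suppose $E\not\equiv\infty$ and denote the minimizer by $z_*$.

**Assumption 2.1.** There are $0<h\le1$ and $c_0\ge1$ such that $\nu(Q)\le c_0h^d$ for every cube $Q$ of side $h$, and for all $z\in Z$

$$c_0^{-1}\|z\|_A^2\le\min_{w\in H^2(Q_0)}\Big(\|w\|_{H^2}^2+h^{-4}\|z-w\|_{L_2(\nu)}^2\Big)\le c_0\|z\|_A^2. \tag{5}$$

This assumption involves neither $g$ nor the solution.

**Lemma 2.2.** *For problem (2), Assumption 2.1 holds with $h=\alpha^{1/4}$, $X=\Omega$, and $\nu=dx|_\Omega+h\,ds|_{\partial\Omega}$. The constant $c_0$ depends only on $\Omega$ and $L$.*

*Proof.* The bound on $\nu$ is clear. Given $z$, let $u=Az$ and $y=L^{-1}u$. Then $\|z\|_A^2=\langle z,u\rangle=\|y\|_{L_2}^2+\alpha\|u\|_{L_2}^2$.

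For the upper bound, let $w$ be an $H^2$ extension of $L^{-1}y$. Then $\|w\|_{H^2}\le C\|y\|_{L_2}$, $z-w=\alpha u$ in $\Omega$, and $w=0$ on $\partial\Omega$.

For the lower bound, let $w\in H^2(Q_0)$ be arbitrary. By Green's formula,

$$\|z\|_A^2=\langle z-w,u\rangle_{L_2(\Omega)}+\langle Lw,y\rangle_{L_2(\Omega)}-\int_{\partial\Omega}w\,(a\nabla y)\cdot\mathbf n\,ds .$$

The multiplicative trace inequality gives

$$\|\nabla y\|_{L_2(\partial\Omega)}^2\le C\|y\|_{H^1}\|y\|_{H^2}\le C\|y\|_{L_2}^{1/2}\|u\|_{L_2}^{3/2}\le Ch^{-3}\|z\|_A^2 .$$

Hence $\|z\|_A\le h^{-2}\|z-w\|_{L_2(\Omega)}+C\|w\|_{H^2}+Ch^{-3/2}\|w\|_{L_2(\partial\Omega)}$. □

### 2.2 A tree of overlapping cubes

Set

$$J=\lceil\log_2(2/h)\rceil,\qquad r_\ell=2^{-\ell}\,\frac{2J+2\ell+1}{2J+1},\qquad 0\le\ell\le J.$$

Then $2^{-\ell}\le r_\ell<2^{1-\ell}$, $r_\ell/2<r_{\ell+1}<r_\ell$, and $h/4<r_J<h$.

The tree $\mathcal T$ has the root $Q_0$. A node on level $\ell<J$ is a closed cube of side $r_\ell$. Its $2^d$ children are the cubes of side $r_{\ell+1}$ placed inside it at its corners. We write $r_Q$ for the side of $Q$, $\hat Q$ for its parent, and $\mathcal T(Q)$ for the subtree consisting of $Q$ and its descendants. The leaves form the set $\mathcal L$, and $n\le Ch^{-d}$ is the number of nodes.

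**Lemma 2.3.** *Every point lies in at most $(4J+2)^d$ cubes of one level. There are functions $\chi_Q\ge0$ in $C^2(Q_0)$, vanishing outside $Q$, such that $\chi_{Q_0}=1$, each $\chi_Q$ with $Q\notin\mathcal L$ is the sum of the functions of its children, and*

$$\sum_{Q\text{ on level }\ell}|\partial^\beta\chi_Q|\le C(J/r_\ell)^{|\beta|},\qquad|\beta|\le2. \tag{6}$$

*Proof.* By taking tensor products we may assume $d=1$. In units of $2^{-\ell}/(2J+1)$, the intervals on level $\ell$ have length at most $4J+1$. Their left endpoints are

$$\sum_{k<\ell}\iota_k\,2^{\ell-1-k}(2J+2k-1),\qquad \iota_k\in\{0,1\}.$$

If two sequences $(\iota_k)$ differ for the last time at $k$, then the endpoints differ by an odd multiple of $2^{\ell-1-k}$. So the endpoints are distinct integers, which proves the first claim.

The children of an interval $Q$ on level $\ell$ overlap in an interval of length $2^{1-\ell}/(2J+1)$. Let $\vartheta_Q$ be a rescaled copy of a fixed piecewise polynomial $C^2$ function that rises from 0 to 1 across this overlap. Assign $\chi_Q(1-\vartheta_Q)$ to the left child and $\chi_Q\vartheta_Q$ to the right one. The suprema $m_\ell^{(k)}$ of $\sum_Q|\chi_Q^{(k)}|$ on level $\ell$ satisfy $m^{(0)}_\ell=1$ and

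$$m^{(1)}_{\ell+1}\le m^{(1)}_\ell+CJ2^\ell,\qquad m^{(2)}_{\ell+1}\le m^{(2)}_\ell+CJ2^\ell m^{(1)}_\ell+CJ^24^\ell .$$

Summation over the levels gives (6). □

A *field* $p$ assigns an affine function $p_Q$ to each node. Its increments are $Dp_Q=p_Q-p_{\hat Q}$, with $Dp_{Q_0}=p_{Q_0}$. We use the Hilbert norm

$$\|p\|^2=\sum_{Q\in\mathcal T}r_Q^{-4}\|Dp_Q\|_{L_2(Q)}^2 .$$

For an affine function $f$ put

$$|f|_Q=r_Q^{-1}\max_Q|f|,\qquad|\nabla f|=\max_i|\partial_if|,\qquad\kappa_Q=r_Q^{d-2}.$$

We shall use repeatedly that

$$c\,\kappa_Q|f|_Q^2\le r_Q^{-4}\|f\|_{L_2(Q)}^2\le\kappa_Q|f|_Q^2,\qquad|\nabla f|\le2|f|_Q,\qquad|f|_Q\le2|f|_{\hat Q}. \tag{7}$$

For a field $p$ and a family $\zeta=(\zeta_Q)_{Q\in\mathcal L}$ in $Z$, define

$$\mathcal N(p,\zeta)=\|p\|^2+h^{-4}\sum_{Q\in\mathcal L}\int\chi_Q(\zeta_Q-p_Q)^2\,d\nu .$$

**Lemma 2.4.** *With $\Lambda=CJ^5$ we have $\|\sum_{Q\in\mathcal L}\chi_Q\zeta_Q\|_A^2\le\Lambda\,\mathcal N(p,\zeta)$. Conversely, if $\zeta_Q=e\in Z$ for all leaves, then there is a field $p$ with $\mathcal N(p,\zeta)\le CJ^{d+1}\|e\|_A^2$.*

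*Proof.* Let $w=\sum_{Q\in\mathcal L}\chi_Qp_Q$. Then $w=\sum_\ell w_\ell$, where $w_\ell$ is the sum of $\chi_QDp_Q$ over level $\ell$. The function $\omega_Q=\sum_{|\beta|\le2}(r_\ell/J)^{|\beta|}|\partial^\beta\chi_Q|$ vanishes outside $Q$, and $\sum_Q\omega_Q\le C$ on each level. The product rule and the Cauchy–Schwarz inequality give

$$|\partial^\beta w_\ell|^2\le CJ^4r_\ell^{-2}\sum_{Q\text{ on level }\ell}\omega_Q|Dp_Q|_Q^2,\qquad|\beta|\le2.$$

Integrating and adding the $J+1$ levels, we get $\|w\|_{H^2}^2\le CJ^5\|p\|^2$. By Jensen's inequality, $(\sum\chi_Q\zeta_Q-w)^2\le\sum\chi_Q(\zeta_Q-p_Q)^2$. The first claim now follows from (5).

For the second claim let $w$ attain the minimum in (5) for $e$. Let $p_Q$ be the $L_2(Q)$ projection of $w$ onto the affine functions. Since $d\le3$, we have $\max_Q|w-p_Q|^2\le Cr_Q^{4-d}|w|_{H^2(Q)}^2$. Hence

$$r_Q^{-4}\|Dp_Q\|^2_{L_2(Q)}\le C|w|_{H^2(\hat Q)}^2\quad(Q\ne Q_0),\qquad h^{-4}\int_Q(w-p_Q)^2d\nu\le C|w|_{H^2(Q)}^2\quad(Q\in\mathcal L).$$

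The root contributes at most $\|w\|_{L_2}^2$. We add these bounds and use the overlap estimate of Lemma 2.3. □

### 2.3 The reduced functional on the tree

Fix $z$ with $E(z)<\infty$ and put $u=-\nabla q(z)$. For $\tau\in\mathbb R$ define

$$\varphi(x,\tau)=\min_{\zeta\in\mathbb R}\Big\{\frac{(\zeta-\tau)^2}{2h^4}+\frac{g(x,z(x)+\zeta)-g(x,z(x))-u(x)\zeta}{\Lambda}\Big\},$$

and call the minimizer $\zeta(x,\tau)$. As a Moreau envelope, $\varphi(x,\cdot)$ is convex and has an $h^{-4}$-Lipschitz derivative. Comparison with $\zeta=0$ shows that $\varphi(x,0)\le0$. Together with $g\ge0$ it also shows that $\zeta(\cdot,f)\in Z$ and $\varphi(\cdot,f)\in L_1(\nu)$ for bounded $f$.

For problem (2), this minimization is an evaluation of the reduced control. In $\Omega$,

$$\zeta=\tau+\tfrac\alpha\Lambda\Big(u-U_{\alpha/\Lambda}\big(z+\tau+\tfrac\alpha\Lambda u;\mu\big)\Big).$$

The functional to be minimized on the tree, and the resulting update, are

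$$F(p)=\tfrac12\|p\|^2+\sum_{Q\in\mathcal L}\int\chi_Q\,\varphi(x,p_Q(x))\,d\nu,\qquad z^+=z+\sum_{Q\in\mathcal L}\chi_Q\,\zeta(\cdot,p_Q). \tag{8}$$

**Lemma 2.5.** *$F$ is 1-strongly convex, and its gradient is Lipschitz with a constant at most $2^{CJ}$. If $F(p)-\min F\le\frac12(F(0)-\min F)$, then*

$$E(z^+)-E(z_*)\le(1-cJ^{-d-6})\,(E(z)-E(z_*)).$$

*Proof.* Summing increments along a path gives $\max_Q|p_Q|\le C\|p\|$, because $\sum_\ell r_\ell^{4-d}\le C$. Since $\nu(Q_0)\le C$, the Lipschitz constant is at most $Ch^{-4}$.

By construction, $\Lambda F(p)$ is the minimum over all families $\zeta$ of

$$m(p,\zeta)=\tfrac\Lambda2\mathcal N(p,\zeta)+\sum_{Q\in\mathcal L}\int\chi_Q\big[g(x,z+\zeta_Q)-g(x,z)-u\zeta_Q\big]d\nu .$$

Lemma 2.4 and Jensen's inequality give $E(z^+)-E(z)\le\Lambda F(p)$. Since $F(0)\le0$, the right hand side is at most $\frac\Lambda2\min F$.

Take $(p,\zeta)$ from the second part of Lemma 2.4 for $e=z_*-z$. For $0\le\theta\le1$, convexity yields

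$$m(\theta p,\theta\zeta)\le C\theta^2J^{d+6}\|e\|_A^2+\theta\big(E(z_*)-E(z)-\tfrac12\|e\|_A^2\big).$$

With $\theta=cJ^{-d-6}$ we obtain $\Lambda\min F\le-\theta(E(z)-E(z_*))$. □

It remains to halve the gap of $F$ in few steps, although its condition number may be a power of $1/h$.

## 3 Sign preserving decompositions and hinges

For $I\subset\{1,\dots,d\}$ let $P_I$ be the span of $1$ and the coordinates $x_i$, $i\in I$. For a node $R$, let $V_I(R)$ be the space of fields with values in $P_I$ that vanish outside $\mathcal T(R)$. Given a field $p$, write

$$\Phi(v)=F(p+v)-F(p)=\tfrac12\|v\|^2+\psi(v).$$

Then $\psi$ is convex and $\psi(0)=0$.

Two fields $v,w$ are *aligned* if $v_Qw_Q\ge0$ on $Q$ for every leaf $Q$. A convex function on $\mathbb R$ that vanishes at zero is superadditive on arguments of equal sign. Hence

$$\sum_j\psi(v_j)\le\psi\Big(\sum_jv_j\Big)\quad\text{for pairwise aligned }v_j. \tag{9}$$

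Equality holds if at most one of the fields is nonzero at each leaf.

A connected set $S$ of nodes has a unique highest node, its *top*. Its *holes* are the nodes outside $S$ whose parent lies in $S$. We write $\partial S$ for the set consisting of the top and the holes.

**Definition 3.1.** Fix $I$ and put $M=68$.

(a) Let $Q=\prod_i[x_i^Q,x_i^Q+r_Q]$, and let $f$ be one of the functions $r_Q$, $x_i-x_i^Q$, $x_i^Q+r_Q-x_i$ with $i\in I$. An *elementary field* with top $Q$ and amplitude $t$ equals $tf$ either at the node $Q$ alone or on all of $\mathcal T(Q)$, and vanishes elsewhere.

(b) A node $Q$ is *rigid* for a field $v$ if $v$ equals $v_{\hat Q}$ on all of $\mathcal T(Q)$ and this function has no zero in $Q$.

(c) Let $i\in I$ and $t\ne0$. A field $v$ with values in $P_I$ is a *hinge* with direction $i$ and amplitude $t$ if its support $S=\{Q:v_Q\ne0\}$ is nonempty and connected, and for all $Q\in S$

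$$\partial_iv_Q=t,\qquad|\nabla v_Q|\le2|t|,\qquad |v_Q|_Q\le M|t|\ \text{ unless $Q$ is rigid}.$$

Descendants of rigid nodes are rigid. The top of a hinge and the parents of its holes are not rigid. All increments of a hinge therefore satisfy $|Dv_Q|_Q\le3M|t|$, and those on $\partial S$ satisfy $|Dv_Q|_Q\ge|t|/2$. Consequently

$$t^2\sum_{Q\in\partial S}\kappa_Q\le C\|v\|^2,\qquad 2^{-CJ}|t|\le\|v\|\le2^{CJ}|t|. \tag{10}$$

The second estimate also holds for elementary fields.

Every $f\in P_I$ is a combination of at most $d+1$ of the functions in (a), with the coefficients $r_Q^{-1}\min_Qf$ and $|\partial_if|$. These are bounded by $2|f|_Q$ in modulus, and they are nonnegative if $f\ge0$ on $Q$.

### 3.1 A stable decomposition

We begin with scalar functions on the tree. The following lemma is a relative of Maz'ya's capacitary inequality [11].

**Lemma 3.2.** *Let $\mathcal S$ be a connected set of nodes with top $R$, and let $f:\mathcal S\to[0,\infty)$. Put $f_{\hat R}=0$ and $\mathcal D=\sum_{Q\in\mathcal S}\kappa_Q(Df_Q)^2$. Then $f=\sum_j\tau_j1_{S_j}$ with $\tau_j>0$ and connected sets $S_j\subset\mathcal S$, such that each node lies in at most $CJ$ of the sets and*

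$$\sum_j\tau_j^2\sum_{Q\in\partial S_j\cap\mathcal S}\kappa_Q\le CJ^2\mathcal D. \tag{11}$$

*Proof.* Assume $f\ne0$, and adjoin $\hat R$ to $\mathcal S$ as an extra node. Let $T_k=2^{-k}\max_Q|Df_Q|$. At stage $k$, delete the edge between $Q$ and $\hat Q$ whenever $|Df_Q|>T_k$. On each remaining component let $f^k$ be the minimum of $f$ over that component. Then $f^0=0$, the sequence $f^k$ is nondecreasing, and $0\le f-f^k\le2JT_k$.

The difference $f^k-f^{k-1}$ lies in $[0,4JT_k]$. It is constant on the components of stage $k$ and vanishes on the component of $\hat R$. The components on which it is positive become sets $S_j$. Their tops, and their holes in $\mathcal S$, are lower ends of deleted edges, and each such edge occurs at most twice per stage. All stages together contribute to (11) at most

$$32J^2\sum_kT_k^2\sum_{|Df_Q|>T_k}\kappa_Q\le CJ^2\mathcal D .$$

We stop at the first $k$ with $T_k^2\sum_{Q\in\mathcal S}\kappa_Q\le\mathcal D$. Since $T_0^2\min_Q\kappa_Q\le\mathcal D$, we have $k\le CJ$. The remainder $f-f^k$ is split into single nodes, which contribute at most $8J^2\mathcal D$. □

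**Theorem 3.3.** *Every $e\in V_I(R)$ is a finite sum of pairwise aligned fields $v_j\in V_I(R)$, each of them elementary or a hinge, with*

$$\sum_j\|v_j\|^2\le CJ^3\|e\|^2 .$$

*Every node is the top of at most $CJ$ of these fields and a hole of at most $CJ$ of the hinges.*

*Proof.* All nodes in this proof belong to $\mathcal T(R)$, and quantities attached to $\hat R$ are zero. Write $s_Q=|\nabla e_Q|$.

*Step 1: the oscillation below a node.* Put $\epsilon_Q=0$ at the leaves, and recursively

$$r_Q\epsilon_Q=\max_{Q'\text{ child of }Q}r_{Q'}\big(\epsilon_{Q'}+|De_{Q'}|_{Q'}\big),\qquad\eta_Q=\epsilon_Q+|De_Q|_Q+\epsilon_{\hat Q}. \tag{12}$$

Thus $r_Q\epsilon_Q$ is a sum of terms $r_{Q'}^{2-d/2}\kappa_{Q'}^{1/2}|De_{Q'}|_{Q'}$ along a path below $Q$. Since $d<4$, the Cauchy–Schwarz inequality gives $\kappa_Q\epsilon_Q^2\le C\sum_{Q'\in\mathcal T(Q)}\kappa_{Q'}|De_{Q'}|_{Q'}^2$. Therefore

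$$\sum_Q\kappa_Q\eta_Q^2\le CJ\|e\|^2. \tag{13}$$

*Step 2: stopping away from the zero set.* Call $Q$ *signed* if $\min_Q|e_Q|>r_Q(s_Q+\epsilon_Q)$. Let $\mathcal W$ be the set of signed nodes without a signed proper ancestor. Let $\mathcal Z$ be the set of nodes that are neither signed nor below a signed node. The set $\mathcal S=\mathcal Z\cup\mathcal W$ is connected with top $R$, and it contains all children of nodes in $\mathcal Z$.

On $\mathcal Z$ we have $|e_Q|_Q\le4s_Q+\epsilon_Q$. On $\mathcal W$, this bound for the parent and (7) give $|e_Q|_Q\le8s_Q+17|De_Q|_Q+2\epsilon_{\hat Q}$. Put $\delta_Q=\epsilon_Q$ on $\mathcal Z$ and $\delta_Q=\eta_Q$ on $\mathcal W$. Then

$$|e_Q|_Q\le17(s_Q+\delta_Q),\qquad Q\in\mathcal S. \tag{14}$$

*Step 3: the hinges.* For $\xi\in\mathbb R^d\setminus\{0\}$ with maximum norm $|\xi|$, and for $\delta\ge0$, define

$$\pi_{i,\pm}(\xi,\delta)=(|\xi|-\delta)_+\,\frac{|\xi_i|}{|\xi|}\,\frac{(\pm\xi_i-|\xi|/2)_+}{\sum_k(|\xi_k|-|\xi|/2)_+},$$

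and let $\pi_{i,\pm}(0,\delta)=0$. The first factor is Lipschitz and at most $|\xi|$. The other two are homogeneous of degree zero and Lipschitz on the unit sphere. Hence $\pi_{i,\pm}$ is Lipschitz.

Fix $i\in I$ and a sign, and let $f_Q=\pi_{i,\pm}(\nabla e_Q,\delta_Q)$ on $\mathcal S$. Then $|Df_Q|\le C\eta_Q$ and $f_Q\le|\partial_ie_Q|$. Where $f_Q>0$, we have $\pm\partial_ie_Q\ge s_Q/2$ and $s_Q>\delta_Q$.

Apply Lemma 3.2 to $f$. For each of its pairs $(\tau,S)$ define

$$v_Q=\tau\,e_Q/|\partial_ie_Q|,\qquad Q\in S.$$

Below a node $W\in S\cap\mathcal W$ continue with the function $v_W$, and set $v=0$ elsewhere. The nodes below $W$ are rigid, and (14) gives $|v_Q|_Q\le68\tau$ on $S$. So $v$ is a hinge with direction $i$ and amplitude $\pm\tau$. Its top and holes form the set $\partial S\cap\mathcal S$.

By (11) and (13), the increments at the tops and holes of all these hinges contribute at most $CJ^3\|e\|^2$. If both $Q$ and $\hat Q$ lie in $S$, then

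$$Dv_Q=\frac{\tau}{|\partial_ie_{\hat Q}|}\Big(De_Q+\big(|\partial_ie_{\hat Q}|-|\partial_ie_Q|\big)\frac{e_Q}{|\partial_ie_Q|}\Big).$$

It follows that $|Dv_Q|_Q\le C\tau|De_Q|_Q/|\partial_ie_{\hat Q}|$. The weights $\tau$ of the sets containing $\hat Q$ add up to $f_{\hat Q}\le|\partial_ie_{\hat Q}|$. Hence these increments contribute at most $C\|e\|^2$ in total. All other increments vanish.

*Step 4: the remainder.* Let $\rho$ be $e$ minus the sum of all hinges, over all directions and signs. On $\mathcal S$ we have

$$\rho_Q=\min\{1,\delta_Q/s_Q\}\,e_Q,$$

where the factor is read as 1 if $s_Q=0$. By (14), $|\rho_Q|_Q\le34\delta_Q$. In particular, $\rho$ vanishes at the leaves in $\mathcal Z$. At every other node $Q\in\mathcal Z$ we split $\rho_Q$ into elementary fields supported at $Q$ alone.

Now let $W\in\mathcal W$. We may assume $e_W>0$ on $W$, the other sign being symmetric. Since $W$ is signed and $\delta_W\ge\epsilon_W$, we have $\rho_W\ge r_W\epsilon_W$ on $W$. Below $W$, the fields $\rho$ and $e$ have the same increments. On $\mathcal T(W)$ put

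$$\underline\rho_Q=\rho_Q-r_Q\epsilon_Q .$$

Then $\underline\rho_W\ge0$ on $W$. By (12), $D\underline\rho_Q\ge0$ on $Q$ for all $Q$ below $W$. Thus $\underline\rho$ is a sum over $Q\in\mathcal T(W)$ of fields that equal one affine function on $\mathcal T(Q)$. This function is nonnegative on $Q$, and its norm $|\cdot|_Q$ is at most $C\eta_Q$. We split it into elementary fields with nonnegative amplitudes. Each constant $r_Q\epsilon_Q$ is an elementary field supported at $Q$ alone, and it is zero if $Q$ is a leaf.

By (13), the elementary fields contribute at most $CJ\|e\|^2$.

*Step 5: alignment and counting.* At a leaf $Q\in\mathcal Z$, all our fields are nonnegative multiples of $e_Q$. At a leaf in $\mathcal T(W)$, $W\in\mathcal W$, all their nonzero values have the sign of $e_W$. Hence they are pairwise aligned.

A node is the top of at most $C$ elementary fields. It is the top or a hole of a hinge only if it or its parent lies in the corresponding set $S$. Lemma 3.2 therefore gives the last assertion. □

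### 3.2 Locating the holes

There are exponentially many possible supports for a hinge. We now show that a single pass from the leaves upward finds supports that are good enough.

Fix $p$, $i\in I$, $t\ne0$, and a tolerance $\omega\ge0$. The pass marks each node of $\mathcal T(R)$ as *open* or *closed*. Suppose that all proper descendants of $Q$ are marked. Let $S(Q)$ consist of $Q$ and the nodes reached from $Q$ by descending through open nodes only. Put

$$\mathcal K(Q)=\{v\in V_I(Q):\ \partial_iv=t\,1_{S(Q)}\}=t\,x_i1_{S(Q)}+V_{I\setminus\{i\}}(Q).$$

Choose $w^Q\in\mathcal K(Q)$ with

$$\Phi(w^Q)\le\min_{\mathcal K(Q)}\Phi+\omega, \tag{15}$$

and declare

$$Q\text{ closed}\iff\Phi(w^Q)>2M^2t^2\kappa_Q. \tag{16}$$

**Lemma 3.4.** *Let $\Gamma_Q\ge\max\{0,-\Phi(w^Q/2)\}$ for all $Q\in\mathcal T(R)$. There is a constant $C_1$, depending only on $d$, such that every hinge $v\in V_I(R)$ with direction $i$, amplitude $t$, and support $S$ satisfies*

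$$-\Phi(v)-C_1\|v\|^2\le2\sum_{Q\in\partial S}\Gamma_Q+n\omega .$$

*Proof.* Convexity of $\psi$ gives $\Phi(w/2)\le\frac12\Phi(w)-\frac18\|w\|^2$. Hence

$$\tfrac18\|w^Q\|^2\le\tfrac12\Phi(w^Q)+\Gamma_Q. \tag{17}$$

Let $T$ be the top of $v$. We transform $v$ into an element of $\mathcal K(T)$ and denote the current field by $\tilde v$.

*Filling the open holes.* For each open hole $H$ we add $w^H$. Beforehand $\tilde v$ vanishes on $\mathcal T(H)$, so $\Phi$ increases by exactly $\Phi(w^H)+\langle\tilde v,w^H\rangle$. Only the increment $D\tilde v_H=-v_{\hat H}$ enters the scalar product. Since $\hat H$ is not rigid,

$$|\langle\tilde v,w^H\rangle|\le2M|t|\kappa_H^{1/2}\|w^H\|\le8M^2t^2\kappa_H+\tfrac18\|w^H\|^2 .$$

By (16) and (17), the increase is at most $11M^2t^2\kappa_H+\Gamma_H$.

*Cutting at the closed nodes.* Next we treat the closed nodes $B\in S\setminus\{T\}$, descendants before ancestors. We replace $\tilde v$ on all of $\mathcal T(B)$ by a constant $m_B$. If $B$ is rigid for $v$, then $m_B$ is the value of least modulus of $v_B$ on $B$. Otherwise $m_B=0$.

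Let $w$ be the field subtracted in this operation. When $B$ is treated, the open holes below it have been filled, and the closed nodes of $S$ below it have been cut. So $\partial_i\tilde v=t1_{S(B)}$ on $\mathcal T(B)$, and $w\in\mathcal K(B)$. By (15) and (16),

$$\Phi(w)>2M^2t^2\kappa_B-\omega .$$

We claim that $w$ and $\tilde v-w$ are aligned and that $|\langle\tilde v-w,w\rangle|\le2M^2t^2\kappa_B$. Only the increments at $B$ enter this scalar product, and $\tilde v$ still agrees with $v$ at $B$ and $\hat B$.

- If $B$ is not rigid, neither is $\hat B$. At each leaf one of the two fields vanishes. Their increments at $B$ are $v_B$ and $-v_{\hat B}$, with norms at most $M|t|$ and $2M|t|$.
- If $B$ is rigid, assume $m_B>0$ by symmetry. Earlier cuts below $B$ replaced $v_B$ by its minimum over a smaller cube. Thus $\tilde v\ge m_B$ on the cubes of $\mathcal T(B)$, which gives alignment. The increments at $B$ are $\pm(v_B-m_B)$, with norm at most $d|\nabla v_B|\le6|t|$.

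This proves the claim. By (9),

$$\Phi(\tilde v)\ge\Phi(\tilde v-w)+\Phi(w)+\langle\tilde v-w,w\rangle\ge\Phi(\tilde v-w)-\omega .$$

So each cut increases $\Phi$ by at most $\omega$.

The final field lies in $\mathcal K(T)$. With (15) and (10) we obtain

$$\Phi(w^T)\le\Phi(v)+C_1\|v\|^2+\sum_{H\text{ hole}}\Gamma_H+n\omega .$$

Finally, $\Phi(w^T)\ge-2\Gamma_T$ by (17). □

## 4 A theoretical multilevel method

We measure the work on the tree in *sweeps*. In a sweep, each leaf $Q$ is given an affine function $f$. It computes the integral of $\chi_Q\varphi(\cdot,f)$ and the integrals of $\chi_Q\partial_\tau\varphi(\cdot,f)$ against $1,x_1,\dots,x_d$. Then one pass up and one pass down the tree are made, with a bounded number of arithmetic operations per node. Nodes on the same level work independently.

The following recursive cycle improves $p$ within $p+V_I(R)$. The integers $k_0,k_1$ depend only on $d$ and $c_0$.

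**Algorithm 4.1.** $\mathrm{Cycle}(I,R,p)$:

1. Compute the norm $\sigma$ of $F'(p)$ restricted to $V_I(R)$. If $\sigma=0$, return $p$. Otherwise let $\mathcal A=\{\pm2^k\sigma:\ k\in\mathbb Z,\ |k|\le k_0J\}$.
2. At each $Q\in\mathcal T(R)$, take as candidates the zero field and all elementary fields with top $Q$ and amplitude in $\mathcal A$.
3. For each $i\in I$ and $t\in\mathcal A$, perform the pass of Section 3.2, level by level. To obtain $p+w^Q$, apply $\mathrm{Cycle}(I\setminus\{i\},Q,\cdot)$ exactly $k_1J^6$ times, starting from $p+t\,x_i1_{S(Q)}$. Add $w^Q/2$ to the candidates at $Q$.
4. Let $v^Q$ be a candidate at $Q$ with the least value of $\Phi$, and put $\Gamma_Q=-\Phi(v^Q)$. Choose the level on which $\sum\Gamma_Q$ is largest. Return $p+\sum v^Q$, summed over that level.

For $I=\emptyset$, step 3 is void and the recursion ends.

**Lemma 4.2.** *For suitable $k_0,k_1$, one cycle reduces $F-\min_{p+V_I(R)}F$ at least by the factor $1-cJ^{-5}$. It takes at most $CJ^{8|I|+2}$ sweeps, even when it is run for all nodes $R$ of one level at once.*

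*Proof.* We use induction on $|I|$. Let $e$ minimize $\Phi$ on $V_I(R)$, and put $G=-\Phi(e)$. By Lemma 2.5,

$$\|e\|\le\sigma,\qquad2^{-CJ}\sigma^2\le G\le\sigma^2/2 .$$

*Accuracy of the inner iterations.* Put $\omega=2^{-k_0J}\sigma^2$. The starting field $t\,x_i1_{S(Q)}$ has norm at most $2^{(k_0+C)J}\sigma$. Its value of $\Phi$ is thus at most $2^{(2k_0+C)J}\sigma^2$, while $\Phi\ge-G$ on $\mathcal K(Q)$. By the induction hypothesis, (15) holds once $k_1$ is large enough in terms of $k_0$.

*The available decrease.* Write $e=\sum v_j$ as in Theorem 3.3, with amplitudes $t_j$. There are at most $CJn$ terms. The functional $\tilde\Phi=\Phi+C_1\|\cdot\|^2$ is convex and vanishes at zero. For $\theta=cJ^{-3}$, convexity of $\psi$ and (9) give

$$\sum_j\tilde\Phi(\theta v_j)\le\theta\psi(e)+\theta^2\big(C_1+\tfrac12\big)\sum_j\|v_j\|^2\le\theta\Phi(e)=-\theta G .$$

*Rounding the amplitudes.* By (10), $\theta|t_j|\le2^{k_0J}\sigma$ for all $j$ if $k_0$ is large. If $\theta|t_j|<2^{-k_0J}\sigma$, then

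$$-\tilde\Phi(\theta v_j)\le\sigma\theta\|v_j\|\le2^{(C-k_0)J}\sigma^2 .$$

For large $k_0$ these terms add up to at most $\theta G/2$. We discard them, together with the terms for which $\tilde\Phi(\theta v_j)\ge0$.

For each remaining $j$ choose $\theta_j\in(\theta/2,\theta]$ with $\theta_jt_j\in\mathcal A$. Then $\tilde\Phi(\theta_jv_j)\le\frac12\tilde\Phi(\theta v_j)$ by convexity. Summing over the remaining indices gives

$$\sum_j-\tilde\Phi(\theta_jv_j)\ge\theta G/4 .$$

*Comparison with the candidates.* If $\theta_jv_j$ is elementary with top $Q$, it is itself a candidate, so its term is at most $\Gamma_Q$. If it is a hinge, Lemma 3.4 applies. The counting statement of Theorem 3.3 now yields

$$\theta G/4\le CJ\sum_{Q\in\mathcal T(R)}\Gamma_Q+CJn^2\omega .$$

For large $k_0$ the last term is at most $\theta G/8$. Hence one of the levels has $\sum\Gamma_Q\ge cJ^{-5}G$, with $c$ independent of $k_0$ and $k_1$. Candidates on one level live on disjoint subtrees, so their values of $\Phi$ add up. This proves the contraction.

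*Cost.* The norm $\|\cdot\|$ is block diagonal in the increments, so $\sigma$ is found in one sweep. Candidates of one kind are evaluated at all nodes of one level in $O(1)$ sweeps. Step 2 therefore takes $CJ^2$ sweeps.

A cycle for $R$ changes only $\mathcal T(R)$ and reads only this subtree and $\hat R$. Cycles on one level can thus run simultaneously. Step 3 involves $CJ$ pairs $(i,t)$, at most $J+1$ levels, and $k_1J^6$ inner cycles for each of them. Every element of $I$ therefore multiplies the cost by at most $CJ^8$. □

**Algorithm 4.3.** Choose $z_0$ with $E(z_0)<\infty$. For $k=0,1,\dots$:

1. Compute $u_k=-\nabla q(z_k)$, and let $F$ be the functional (8) for $z=z_k$.
2. Starting from $p=0$, apply $\mathrm{Cycle}(\{1,\dots,d\},Q_0,\cdot)$ exactly $k_2J^5$ times.
3. Set $z_{k+1}=z^+$ as in (8).

By Lemma 4.2, the constant $k_2$ can be chosen so that step 2 halves the gap of $F$. Lemma 2.5 then gives the following result.

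**Theorem 4.4.** *Under Assumption 2.1, the iterates of Algorithm 4.3 satisfy*

$$\tfrac12\|z_k-z_*\|_A^2\le E(z_k)-E(z_*)\le(1-cJ^{-d-6})^k\,\big(E(z_0)-E(z_*)\big).$$

*Each step takes one gradient of $q$, at most $CJ^{8d+7}$ sweeps, and the pointwise update (8).*

We return to the control problem and state the main result.

**Theorem 4.5.** *Let $\Omega$ and $L$ be as in Section 2, with $d\le3$. Let $y_d\in L_2$, $0<\alpha\le1$, and $\mu\ge0$. Run Algorithm 4.3 from $z_0=0$, with exact linear solves and integrals, and let $y_k,u_k$ solve (3) for $z_k$. Then*

$$\|y_k-y(\mu)\|_{L_2}^2+\alpha\|u_k-u(\mu)\|_{L_2}^2\le\Big(1-\frac{c}{\log^{d+6}(2/\alpha)}\Big)^k\|y_d\|_{L_2}^2 .$$

*Each step takes one linear system (3), one pointwise update, and at most $C\log^{8d+7}(2/\alpha)$ sweeps over a tree with $O(\alpha^{-d/4})$ nodes. The constants depend only on $\Omega$ and $L$.*

*Proof.* By Lemma 2.2, Theorem 4.4 applies with $J\le C\log(2/\alpha)$. Since $u_k-u(\mu)=-A(z_k-z_*)$, the left hand side equals $\|z_k-z_*\|_A^2$. Moreover $E\ge0$ and $E(0)=q(0)\le\frac12\|y_d\|_{L_2}^2$. □

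The controls $u_k$ may violate the bounds. Their pointwise projections onto $[-1,1]$ are admissible and no farther from $u(\mu)$.

**Corollary 4.6.** *In the same setting let $0\le\alpha\le1$ and $0<\varepsilon\le1$. An admissible control whose state lies within $2\varepsilon$ of the optimal state of (1) in $L_2$ can be computed in*

$$C\log^{d+6}(2/\varepsilon)\,\log\frac{2+\|y_d\|_{L_2}}{\varepsilon}$$

*steps. Each takes one linear system and at most $C\log^{8d+7}(2/\varepsilon)$ sweeps.*

*Proof.* Let $\alpha'=\max\{\alpha,\varepsilon^2\}$. Write $j_\alpha$ for the reduced cost of (1), and $u_\alpha,y_\alpha$ for its solution. Optimality for both parameters gives

$$\tfrac12\|y_{\alpha'}-y_\alpha\|_{L_2}^2\le j_\alpha(u_{\alpha'})-j_\alpha(u_\alpha)\le j_{\alpha'}(u_\alpha)-j_\alpha(u_\alpha)\le\varepsilon^2/2 .$$

Apply Theorem 4.5 with $\alpha'$ and $\mu=0$ until $\|u_k-u_{\alpha'}\|_{L_2}\le c\varepsilon$, and project $u_k$ onto the bounds. □

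**Remark 4.7.** Since $L(\lambda_k-\lambda(\mu))=y(\mu)-y_k$, Theorem 4.5 also controls the adjoint state in $H^2$ and $L_\infty$. The neighborhoods of the central path in [15] have radius of order $\sqrt{\alpha\mu}$. For any prescribed $0<\mu\le1$, such a neighborhood is therefore reached in $O\big(\log^{d+6}(2/\alpha)\log((2+\|y_d\|_{L_2})/(\alpha\mu))\big)$ steps. Algorithm 4.3 can thus replace the global phase of the interior point method.

## 5 Finite elements and parallel time

After discretization, the integrals become short sums and the linear systems can be avoided altogether.

Consider a shape regular, quasi-uniform simplicial mesh of $\Omega$ with width $h\le1$ and $N$ nodes. Let $V_h\subset H_0^1$ be the space of linear elements. Let $\nu$ assign to each node, boundary nodes included, the integral of its hat function, and let $X$ be the set of interior nodes. Then $Z=V_h$, equipped with the lumped scalar product. Define $L_h:V_h\to V_h$ by $\langle L_hv,w\rangle_{L_2(\nu)}=\mathfrak a(v,w)$, where $\mathfrak a$ is the bilinear form of $L$. For $y_d\in V_h$ the discrete problem is

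$$\min\ \tfrac12\|y-y_d\|_{L_2(\nu)}^2+\tfrac\alpha2\|u\|_{L_2(\nu)}^2\quad\text{subject to}\quad L_hy=u, \tag{18}$$

with nodal bounds on either $u$ or $y$.

**Theorem 5.1.** *Let $0<\varepsilon\le1$. With $N$ processors, shared memory, and exact real arithmetic including square roots, each of the following tasks takes time $O(\log^{9d+14}N\cdot\log(2/\varepsilon))$.*

*(i) For $\alpha\ge0$ and the bounds $|u|\le1$, approximate the optimal state of (18) within $\varepsilon\|y_d\|_{L_2(\nu)}$.*

*(ii) For $\alpha>0$ and bounds $\underline y\le y\le\overline y$, pass from a given admissible state to an admissible state whose excess over the optimal cost is smaller by the factor $\varepsilon$.*

*The constant depends only on $\Omega$, $L$, and the mesh regularity.*

*Proof.* We verify Assumption 2.1 for $\|v\|_A=\|L_hv\|_{L_2(\nu)}$. The bound on $\nu$ follows from quasi-uniformity. The norms of $L_2(\nu)$ and $L_2(\Omega)$ are uniformly equivalent on piecewise linear functions.

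Let $w\in H^2(Q_0)$ have the nodal interpolant $w_h$. For $v,\phi\in V_h$, interpolation and inverse estimates give

$$\mathfrak a(v,\phi)=\mathfrak a(v-w_h,\phi)+\mathfrak a(w_h-w,\phi)+\langle Lw,\phi\rangle\le C\big(h^{-2}\|v-w\|_{L_2(\nu)}+\|w\|_{H^2}\big)\|\phi\|_{L_2(\nu)} .$$

This is the lower bound in (5).

For the upper bound, define $f\in V_h$ by $\langle f,\phi\rangle_{L_2(\Omega)}=\mathfrak a(v,\phi)$, and let $w$ be an $H^2$ extension of $L^{-1}f$. Then $\|w\|_{H^2}\le C\|v\|_A$, and $v$ is the Ritz projection of $w$. The $L_2$ error estimates for $v$ and $w_h$ give

$$\|v-w\|_{L_2(\nu)}\le C\|v-w_h\|_{L_2(\Omega)}\le Ch^2\|v\|_A .$$

For (i), take $z=\lambda$, $q(\lambda)=\frac12\|L_h\lambda-y_d\|_{L_2(\nu)}^2$, and $g(\lambda)=\max_{|u|\le1}(u\lambda-\frac\alpha2u^2)$. With $y=y_d-L_h\lambda$, the optimality condition of (4) reads $L_hy\in\partial g(\lambda)$, which is that of (18). The state error equals $\|\lambda-\lambda_*\|_A$, and the initial gap at $\lambda=0$ is at most $\frac12\|y_d\|_{L_2(\nu)}^2$.

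For (ii), take $z=y$ and $q(y)=\frac12\|y\|_A^2$. Let $g$ be $(y-y_d)^2/(2\alpha)$ plus the indicator function of the bounds. Then $\alpha E$ is the cost in (18).

In both cases $J=O(\log N)$, and Theorem 4.4 requires $O(J^{9d+13}\log(2/\varepsilon))$ sweeps. The tree has $O(N)$ nodes, each leaf contains $O(1)$ mesh nodes, and $\varphi$ is available in closed form. A sweep therefore takes time $O(J)$. The gradient of $q$ consists of two sparse matrix-vector products, and the update (8) takes time $O(J^d)$.

For the setup, each mesh node descends the tree to find its leaves and the values of $\chi_Q$. By Lemma 2.3 this takes time $O(J^{d+1})$. A sorting network groups the resulting pairs by leaf in time $O(J^{d+2})$. □

## Conclusion

For the $H^2$-regular model problem in up to three dimensions, a small regularization parameter need only cost a power of its logarithm in the number of consecutive steps, whatever the structure of the active set. This is achieved by enlarging the corrections of classical multilevel relaxation [6, 16] by hinges, which can be computed by a recursion of depth $d$.

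The exponents obtained here are far too large for practical use, and we report no computations. The analysis does not cover simultaneous control and state bounds, or operators without $H^2$ regularity. Whether a pure Newton pathfollowing method can attain a comparable bound remains open.
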